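# Smooth Stochastic Wasserstein Gradient Flows Learn Only a Nowhere Dense Set of Multivariate Laws from Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stochastic projected Wasserstein gradient descent can learn an unknown probability law from streaming data, with no model for that law. In dimension two and higher we give a negative answer for every smooth objective with nonsingular information. From any initialization, and even with a continuum of particles, the laws that the scheme learns form a nowhere dense set. The result covers maximum likelihood and the energy score in linear Gaussian models, and the maximum mean discrepancy of every smooth characteristic kernel. It persists under any Langevin noise that is cooled faster than logarithmically. The obstruction comes from one polynomial of degree eight, which generates stable spurious equilibria near every probability measure. The dimension threshold is exact: on the line, the same scheme with the energy score learns every law almost surely. We derive a consequence for predictive maintenance.

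## 1. Introduction

Safety-critical decisions often depend on the distribution of an uncertain parameter, such as the degradation rates across a fleet of machines. When data arrive as a stream, it is attractive to represent this distribution by particles and to move them a little after each observation. Such a method stores no data, handles support constraints by projection, and imposes no parametric form.

Lanzetti et al. (2023) formalized this idea as a stochastic projected Wasserstein gradient flow. They proved convergence to a ball around the optimum for differentiable, strongly geodesically convex objectives. In dimension $d\ge2$, however, the optimum of such an objective is always a Dirac measure (Remark 3.1). Learning a nondegenerate law therefore requires a nonconvex objective. The question is whether *some* smooth objective, combined with a good initialization and enough particles, makes the scheme consistent.

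Existing results concern individual objectives. For the maximum mean discrepancy (MMD), Arbel et al. (2019) prove convergence under a condition on the trajectory. Global convergence is known for the singular Coulomb kernel (Boufadène and Vialard, 2025; Chizat et al., 2026), for the nonsmooth distance kernel on the line (Duong et al., 2024), and for the uniform target on a closed manifold (Lin and Rigollet, 2026). Chizat et al. (2026) also prove local convergence for Sobolev kernels and regular positive densities, and describe the general problem as open, even locally. See Rosenzweig et al. (2026) for energy kernels.

On the negative side, Jin et al. (2016) find bad local optima of the Gaussian mixture likelihood with a fixed number of components. The closest result to ours is due to Wang et al. (2026). Answering a question of Yan et al. (2024), they exhibit three symmetric observations in the plane for which pure transport, started from a centered Gaussian, misses the maximum likelihood estimator. Such examples leave open that failure is exceptional, or that another objective, another initialization, or the noise of the stream removes it.

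We rule out these possibilities. Our main result (Theorem 3.5) states that, for $d\ge2$, every smooth objective with nonsingular information, and every initialization, the learned laws form a nowhere dense set. We then show that the restriction on the dimension is necessary. The energy score satisfies our assumptions in all dimensions, and for $d=1$ it learns every law (Theorem 4.2).

Several ideas in the proofs are borrowed. That likelihood maximization reduces to moment matching at small scales appears in Katsevich and Bandeira (2020). That stochastic approximation is captured by an attainable attractor, and avoids repellers, is classical (Benaïm, 1999; Pemantle, 1990). Freedman (1965) used Baire category to study inconsistency of Bayes estimates. The main new ingredients are the polynomial of Lemma 3.2 and its realization as the potential of an arbitrary objective.

## 2. Background

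This section fixes terminology. Proofs are collected in the appendix.

**Notation.** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\operatorname{proj}_\Theta$ is the Euclidean projection onto it. We write $\Pi_8$ for the polynomials on $\mathbb R^d$ of total degree at most eight. Constants $c,C>0$ may change from line to line.

**The Wasserstein space.** Let $\mathcal P$ be the set of probability measures on $\Theta$ with the 2-Wasserstein distance $W_2$. It is compact, and $W_2$ metrizes narrow convergence. A subset is *nowhere dense* if its complement contains an open dense set. Pushforwards are denoted by $\#$.

**Kernels.** The space $C^{9,9}$ consists of the functions $K(\theta,x)$ on $\Theta^2$ with continuous derivatives $\partial_\theta^\alpha\partial_x^\beta K$ for $|\alpha|,|\beta|\le9$. For finite $Z\subset\operatorname{int}\Theta$, let $\mathcal D(Z)$ be the finite-dimensional space of functionals
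$$T\varphi=\sum_{z\in Z}\sum_{|\alpha|\le8}c_{z\alpha}\,\partial^\alpha\varphi(z)\qquad\text{with } T1=0,$$
normed by the Euclidean norm of the coefficients. If $T,T'$ are such functionals or signed measures, $KT$ is the function of $\theta$ obtained by applying $T$ in $x$, and $K(T',T)=T'(KT)$.

**First variations.** A functional $F:\mathcal P\to\mathbb R$ has first variation $f_\mu(\theta)$ if $f$ is jointly continuous and
$$F(\mu')-F(\mu)=\int_0^1\!\!\int f_{(1-s)\mu+s\mu'}\,d(\mu'-\mu)\,ds .$$
When $f_\mu$ is smooth, the Wasserstein gradient of $F$ at $\mu$ is $\nabla f_\mu$.

## 3. Stochastic Projected Gradient Descent without Convexity

Let $\nu\in\mathcal P$ be unknown. At step $k$ we observe the vector
$$y_k=\Phi(\theta_k^1,\dots,\theta_k^m,w_k).$$
Here $\Phi$ is continuous, $m$ is a fixed batch size, $\theta_k^i\sim\nu$, the noise vectors $w_k$ have a fixed law, and all these variables are independent. We recover $\nu$ by minimizing an objective $J_\nu$ over $\mathcal P$, using an estimate $\xi$ of its Wasserstein gradient. The scheme is
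$$
\begin{aligned}
X_{k+1}&=\operatorname{proj}_\Theta\big[X_k-\tau_k\big(\xi(\mu_k,X_k,y_k)+s_k\zeta_k\big)\big],\qquad X_0\sim\mu_0,\\
\mu_k&=\text{law of }X_k\text{ given the data},
\end{aligned}\tag{1}
$$
where the $\zeta_k$ are independent standard Gaussian vectors and $s_k\ge0$.

For $s_k=0$ this is the iteration of Lanzetti et al. (2023) with variable steps. An empirical $\mu_0$ gives their particle implementation, and a diffuse $\mu_0$ gives infinitely many particles. The term $s_k\zeta_k$ is a gradient perturbation of the kind allowed in their Remark 4.1. We say that $\nu$ is **learned** if $W_2(\mu_k,\nu)\to0$ in probability when the data are generated by $\nu$.

**Assumption 3.1 (Smooth objective).** Each $J_\nu$ is minimized at $\nu$ and has a first variation $V_{\mu,\nu}(\theta)$, continuous in $(\mu,\nu,\theta)$. The map $\nu\mapsto V_{\mu,\nu}(\theta)$ has a first variation $-H_{\mu,\nu}(\theta,\cdot)$, and $(\mu,\nu)\mapsto H_{\mu,\nu}\in C^{9,9}$ is Lipschitz.

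**Lemma 3.1 (Form of the gradient).** *Under Assumption 3.1, the Wasserstein gradient of $J_\nu$ at $\mu$ is*
$$G_{\mu,\nu}=\nabla K_{\mu,\nu}(\mu-\nu),\qquad K_{\mu,\nu}:=\int_0^1H_{\mu,(1-s)\mu+s\nu}\,ds. \tag{2}$$
*In particular, $G_{\mu,\nu}(\theta)$ is bounded and Lipschitz in $(\mu,\nu,\theta)$.*

Consequently $J_\nu(\nu+t\sigma)=J_\nu(\nu)+\frac{t^2}2H_{\nu,\nu}(\sigma,\sigma)+o(t^2)$. For a likelihood, $H_{\nu,\nu}$ is the Fisher information.

**Assumption 3.2 (Nonsingular information).** If $\mu$ has finite support $Z\subset\operatorname{int}\Theta$, then $H_{\mu,\mu}(T,T)>0$ for all nonzero $T\in\mathcal D(Z)$.

**Assumption 3.3 (Unbiased gradients).** The function $\xi$ is continuous and $\mathbb E_\nu\,\xi(\mu,\theta,y_k)=G_{\mu,\nu}(\theta)$. Each moment of $\xi(\mu,\theta,y_k)$ is bounded uniformly in $(\mu,\nu,\theta)$.

**Assumption 3.4 (Step sizes and noise).** Let $t_k=\sum_{j<k}\tau_j$. The steps are positive, $\sum_k\tau_k^p<\infty$ for some $p\geq1$, and $\tau_ks_k^2\log(2+t_k)\to0$.

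The last assumption allows all polynomially decreasing steps with bounded $s_k$. It also allows $s_k\to\infty$. Indeed, (1) is a Langevin step at temperature $\tau_ks_k^2/2$, and any temperature $o(1/\log(2+t_k))$ is admissible.

**Remark 3.1 (Convex objectives).** For $d\ge2$, a continuous geodesically convex $J:\mathcal P_2(\mathbb R^d)\to\mathbb R$ is convex along the law of $(1-t)X+tX'$ for *every* coupling (Cavagnari et al., 2023). If $X_1,X_2,\dots$ are independent samples of a minimizer over $\mathcal P$, the law of $\frac1n\sum_{i\le n}X_i$ is therefore a minimizer too. By continuity, so is the Dirac measure at the mean. Under strong convexity it is the only one.

### 3.1 Traps in the Wasserstein Space

We call a finitely supported $\bar\mu\neq\bar\nu$ a **trap** for $\bar\nu$ if there are $\lambda,R>0$ such that the balls of radius $2R$ around its atoms lie in $\Theta$ and
$$\langle u,G_{\bar\mu,\bar\nu}(x+u)\rangle\ge\lambda|u|^2\quad\text{for all atoms $x$ and all }|u|\le R, \tag{3}$$
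$$\mathbb E\big\langle U,G_{\operatorname{law}(\bar X+U),\bar\nu}(\bar X+U)\big\rangle\ge\lambda\,\mathbb E|U|^2\quad\text{whenever }\bar X\sim\bar\mu,\ |U|\le R. \tag{4}$$
Condition (3) pulls back a single displaced particle, and (4) pulls back a displacement of the whole cloud.

At small scales, a smooth objective only sees low-order moments, and its first variation is close to a polynomial. Assumption 3.2 lets us prescribe that polynomial through the moments of $\bar\mu-\bar\nu$. The difficulty is to keep $\bar\nu$ nonnegative while $\bar\mu$ sits at the local minima of the polynomial. The next lemma resolves it.

**Lemma 3.2 (A polynomial with many minima).** *Let $d\ge2$ and $f(t)=(t^2-1)(t^2-4)$. For all small $\epsilon>0$, the polynomial*
$$P(x)=\frac12\sum_{j=1}^df(x_j)^2-\epsilon\sum_{j=1}^dx_jx_{j+1}^2\qquad(\text{indices modulo }d)$$
*has $4^d$ nondegenerate local minima such that no nonzero $Q\in\Pi_8$ vanishes together with its gradient at all of them.*

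Nothing like this exists on the line. A univariate polynomial of degree $n$ has at most $n/2$ local minima $x_i$, and $\prod_i(x-x_i)^2$ has degree at most $n$.

**Proposition 3.3 (Density of traps).** *Let $d\ge2$ and let Assumptions 3.1 and 3.2 hold. Every nonempty open subset of $\mathcal P$ contains measures $\bar\mu,\bar\nu$ such that $\bar\mu$ is a trap for $\bar\nu$, and the support of $\bar\nu$ contains a neighborhood of the support of $\bar\mu$.*

Traps withstand sampling noise, perturbations of the target, and a small mass of particles placed anywhere in $\Theta$.

**Proposition 3.4 (Stability of traps).** *Let Assumptions 3.1 and 3.3 hold, let $\bar\mu$ be a trap for $\bar\nu$, and let $\varepsilon>0$. There are $\delta\in(0,\min\{\varepsilon,\frac12\})$, $c>0$, and constants $C_p$ with the following property. Let $k_0<k_1\le\infty$, and start (1) at time $k_0$ with*
$$W_2(\mu_{k_0},\bar\mu)<\delta^2,\qquad W_2(\nu,\bar\nu)<\delta,\qquad\sup_{k\ge k_0}\tau_k\le\delta .$$
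*Set $I_j=\{k_0\le k<k_1:\ j\le t_k<j+1\}$ and $v_j=\sum_{k\in I_j}\tau_k^2s_k^2$. Then, for all $p\ge1$ and with $e^{-c/0}=0$,*
$$\mathbb P_\nu\Big[\sup_{k_0\le k\le k_1}W_2(\mu_k,\bar\mu)>\varepsilon\Big]\le C_p\Big(\sum_{k_0\le k<k_1}\tau_k^{p+1}+\sum_{j\ge0}e^{-c/v_j}\Big). \tag{5}$$
*With exact gradients and $s_k=0$, the supremum never exceeds $\varepsilon$.*

### 3.2 Consistency Analysis

A trap only concerns trajectories that come near it, so one might hope to avoid all traps by a good initialization. Our main result shows that this is impossible.

**Theorem 3.5 (Inconsistency).** *Let $d\ge2$ and let Assumptions 3.1–3.4 hold. For every $\mu_0\in\mathcal P$, the set of laws learned by (1) is nowhere dense in $\mathcal P$.*

The reason is that success for one law forces failure for others. If the scheme learns a law close to a trap, then some finite data records lead into that trap. These records also occur under targets for which the trap is stable.

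The theorem is not confined to singular targets. An open dense set meets every dense class, such as the smooth positive densities, in a relatively open dense subset. The proof also allows any warm start that depends continuously on finitely many observations.

The noise condition should be compared with annealing. For linearly convex objectives under a log-Sobolev condition, continuous-time mean-field Langevin dynamics at temperature $C/\log t$ reaches the optimal value (Chizat, 2022). Theorem 3.5 shows that no objective in our class permits cooling of a faster order.

Exact gradients and constant steps are affected as well.

**Corollary 3.6 (No local convergence).** *Let $d\ge2$ and let Assumptions 3.1–3.3 hold. For all $\nu$ in a dense $G_\delta$ subset of $\mathcal P$, every neighborhood of $\nu$ contains a nonempty open set $\mathcal B$ such that, for some $\varepsilon>0$ and all $\mu_0\in\mathcal B$:*

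1) *with exact gradients, $s_k=0$, and all sufficiently small steps, $W_2(\mu_k,\nu)\ge\varepsilon$ for all $k$;*

2) *with streaming gradients, $\tau_k=\tau$ and $s_k=s$, and for every $q\ge1$, the probability that $W_2(\mu_k,\nu)\ge\varepsilon$ for all $k\le\tau^{-q}$ tends to one as $\tau\to0$.*

Since $\varepsilon$ does not depend on the steps, item 1) passes to the continuous-time limit.

## 4. Learning a Distribution from Streaming Data

We now consider the linear model with a random parameter,
$$y_k=W\theta_k+w_k,\qquad\theta_k\sim\nu,\quad w_k\sim\mathcal N(0,\Sigma), \tag{6}$$
where $W$ is invertible and $\Sigma\succ0$. Each loss $\ell$ below defines $J_\nu(\mu)=\mathbb E_\nu\,\ell(\mu,y_k)$, and $\xi$ is the Wasserstein gradient of $\ell(\cdot,y)$.

- **Likelihood.** With $\phi_\theta$ the density of $\mathcal N(W\theta,\Sigma)$, let $\ell(\mu,y)=-\log\int\phi_\theta(y)\,d\mu(\theta)$.

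- **Energy score** (Gneiting and Raftery, 2007). With $w,w'$ independent copies of the noise and $\psi(u)=\mathbb E|Wu+w-w'|$, let
$$\ell(\mu,y)=\int\mathbb E|W\theta+w-y|\,d\mu(\theta)-\frac12\iint\psi(\theta-\theta')\,d\mu(\theta)\,d\mu(\theta').$$

- **MMD.** For direct observations $y_k=\theta_k$, let $\ell(\mu,y)=\frac12\kappa(\mu,\mu)-\kappa(\mu,\delta_y)$. The kernel $\kappa$ is symmetric, $C^\infty$, and *characteristic*: $\kappa(\sigma,\sigma)>0$ for every nonzero signed measure $\sigma$ on $\Theta$ of total mass zero.

**Corollary 4.1 (Standard objectives).** *The likelihood and the energy score satisfy Assumptions 3.1–3.3 in every dimension. For $d\ge2$, the conclusions of Theorem 3.5 (under Assumption 3.4) and of Corollary 3.6 hold for both, and for the MMD of every $C^\infty$ characteristic kernel.*

For smooth kernels, this answers the convergence question for MMD flows negatively, both globally and locally in $W_2$. In dimension one the outcome can be the opposite.

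**Theorem 4.2 (Consistency on the line).** *Let $d=1$ and use the energy score for (6). Let $s_k=s>0$ and $\tau_k=\tau_0(k+1)^{-\gamma}$ with $\tau_0>0$ and $\gamma\in(2/3,1)$. Then, for all $\mu_0,\nu\in\mathcal P$,*
$$W_2(\mu_k,\nu)\to0\qquad\text{almost surely.}$$

These parameters satisfy Assumption 3.4. Thus a single algorithm learns all laws when $d=1$ and only a nowhere dense set of laws when $d\ge2$.

## 5. Predictive Maintenance of a Fleet

We revisit the case study of Lanzetti et al. (2023). A machine with decay rates $\theta=(\lambda_1,\lambda_2)$ has damping ratio $(a_0-\lambda_1t)/(2\sqrt{b_0+\lambda_2t})$ at time $t$ after maintenance. The ratio starts above a positive safety threshold and reaches it at a time $t^\star(\theta)$, which is continuous in $\theta$ and strictly decreasing in $\lambda_1$.

Suppose the rates vary across a fleet according to a law $\nu$ on a rectangle $\Theta\subset(0,\infty)^2$. Each inspected machine provides one observation of the form (6). For a tolerance $\alpha$, the belief $\mu_k$ prescribes the maintenance time
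$$T_k=\sup\{t:\ \mu_k(t^\star<t)\le\alpha\}.$$
The fraction of machines that actually become unsafe is $\nu(t^\star<T_k)$.

**Corollary 5.1 (Unsafe schedules).** *Use the likelihood or the energy score, with $s_k=s\geq0$ and $\tau_k=\tau_0(k+1)^{-\gamma}$, $\gamma\in(0,1]$. There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0)$, there are nonempty open sets of laws $\nu$ and of initial beliefs $\mu_0$ for which*
$$\lim_{\tau_0\to0}\mathbb P_\nu\big[\nu(t^\star<T_k)>\alpha_0\ \text{for all }k\big]=1 .$$

Hence neither more data nor a smaller tolerance makes the schedule safe in general. If only one of the two rates is uncertain, Theorem 4.2 recovers its law.

## 6. Conclusions

We showed that, from dimension two on, no smooth objective with nonsingular information makes stochastic projected Wasserstein gradient descent consistent on a dense subset of any open set of laws. Consistency requires leaving this class, for instance through reweighting, singular or time-varying objectives, or logarithmically slow cooling.

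The result is qualitative. The targets we construct concentrate near finite sets, and their traps may lie close to them. From an arbitrary initialization we give no lower bound on the probability of failure. Quantifying these effects, and finding the least smoothness for which the theorem holds, remain open.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Since $\mu$ minimizes $J_\mu$, differentiating along $(1-s)\mu+s\delta_\theta$ gives $V_{\mu,\mu}(\theta)\ge\int V_{\mu,\mu}\,d\mu$ for all $\theta$. So $V_{\mu,\mu}$ is constant on the support of $\mu$. Measures of full support are dense, so by continuity $V_{\mu,\mu}$ is constant on $\Theta$ for every $\mu$. The definition of $H$ gives $V_{\mu,\nu}=V_{\mu,\mu}+K_{\mu,\nu}(\mu-\nu)$, and (2) follows. The last claim holds because $(\mu,\nu)\mapsto K_{\mu,\nu}\in C^{9,9}$ is Lipschitz. ∎

### A.2 Proof of Lemma 3.2

Let $\Gamma=\{\pm1,\pm2\}^d$ and write $f_j=f(x_j)$. For $\epsilon=0$, each $z\in\Gamma$ is a nondegenerate minimum of $P$. By the implicit function theorem it persists as a nondegenerate local minimum $z^\epsilon$, with $z^\epsilon\to z$. At $z^\epsilon$ we have
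$$f_j=\epsilon\,g_j,\qquad g_j(x):=\frac{x_{j+1}^2+2x_{j-1}x_j}{f'(x_j)}. \tag{7}$$

Call a polynomial *reduced* if it has degree at most three in each variable. Every function on $\Gamma$ agrees with exactly one reduced polynomial. The cubic that interpolates $1/f'$ at the roots of $f$ has leading coefficient $c_0=\sum_{f(t)=0}f'(t)^{-2}>0$. Hence the reduced form of $g_j$ is
$$c_0\,x_j^3x_{j+1}^2+(\text{terms of total degree}\le4). \tag{8}$$
Here we used $j+1\ne j$ modulo $d$, that is, $d\ge2$.

Suppose that, along a sequence $\epsilon\to0$, there are nonzero $Q_\epsilon\in\Pi_8$ vanishing with their gradients at all $z^\epsilon$. The products $\prod_jx_j^{a_j}f_j^{b_j}$ with $a_j\le3$ and $\sum_j(a_j+4b_j)\le8$ form a basis of $\Pi_8$. We may therefore write
$$Q_\epsilon=\epsilon^2r+\epsilon\sum_ju_jf_j+\sum_{j,l}A_{jl}f_jf_l ,$$
with $r$ and $u_j$ reduced, $\deg u_j\le4$, and $A$ a constant symmetric matrix. Normalize $(r,u,A)$ to have norm one, and pass to a subsequence along which it converges. Keep the same letters for the limit.

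Divide $Q_\epsilon(z^\epsilon)=0$ by $\epsilon^2$ and $\partial_jQ_\epsilon(z^\epsilon)=0$ by $\epsilon$. By (7), the limit satisfies on $\Gamma$
$$r+\sum_ju_jg_j+\sum_{j,l}A_{jl}g_jg_l=0,\qquad f'(x_j)\Big(u_j+2\sum_lA_{jl}g_l\Big)=0 .$$
Since $f'$ does not vanish at the roots of $f$, the reduced form of $u_j+2\sum_lA_{jl}g_l$ is zero. By (8), its coefficient of $x_l^3x_{l+1}^2$ is $2c_0A_{jl}$. Thus $A=0$, then $u=0$, and then $r=0$. This contradicts the normalization. ∎

### A.3 Proof of Proposition 3.3

Fix $P$ as in Lemma 3.2, with minima $x_1^0,\dots,x_n^0$, and an open ball $B$ centered at the origin that contains them. Let $\mathcal L$ be Lebesgue measure on $B$. Take disjoint closed balls $B_i\subset B$ of radius $r_0\le1$ around the $x_i^0$, and $\lambda_1,\gamma_1>0$, such that on each $B_i$
$$\nabla^2P\succeq2\lambda_1I,\qquad\|I-\gamma_1\nabla^2P\|\le1-2\gamma_1\lambda_1. \tag{9}$$
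For $\mathbf x\in\prod_iB_i$, let $\pi_{\mathbf x}=\frac1n\sum_i\delta_{x_i}$.

*Step 1: A measure with a diffuse part and the same moments.* Consider the map sending weights and points to the functional $Q\mapsto\sum_iw_iQ(x_i)$ on $\Pi_8$. A polynomial that annihilates the range of its differential at $w_i=1/n$, $x_i=x_i^0$ vanishes with its gradient at every $x_i^0$. By Lemma 3.2, the differential is surjective.

The map therefore has a continuous local right inverse, with positive weights and points in $B$. Apply this inverse to $\pi_{\mathbf x}-c\mathcal L$, with $c$ and $r_0$ small, and add $c\mathcal L$ back. We obtain probability measures $\pi'_{\mathbf x}$ on $B$, continuous in $\mathbf x$, with
$$\pi'_{\mathbf x}\ge c\mathcal L,\qquad\int Q\,d\pi'_{\mathbf x}=\int Q\,d\pi_{\mathbf x}\quad\text{for all }Q\in\Pi_8. \tag{10}$$

*Step 2: Prescribing the potential.* The given open set contains a measure $\mu^\circ=\sum_{z\in Z}w_z\delta_z$ with finite support $Z\subset\operatorname{int}\Theta$. For small $h>0$, let $R_z(x)=z+hx$, so that the balls $R_z(B)$ are disjoint and lie in $\Theta$. From now on $\mathbf x=(\mathbf x_z)_{z\in Z}$ ranges over the compact convex set $\mathcal X=(\prod_iB_i)^Z$. Put
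$$\mu_{\mathbf x}=\sum_zw_z(R_z)_\#\pi_{\mathbf x_z},\qquad\mu'_{\mathbf x}=\sum_zw_z(R_z)_\#\pi'_{\mathbf x_z},\qquad K^{\mathbf x}=K_{\mu_{\mathbf x},\mu_{\mathbf x}}.$$

Let $\phi_\alpha\in\Pi_8$ satisfy $\int\phi_\alpha Q\,d\mathcal L=\partial^\alpha Q(0)$ for all $Q\in\Pi_8$. For $T\in\mathcal D(Z)$ with coefficients $c_{z\alpha}$, define the signed measure
$$M_hT=\sum_{z,\alpha}c_{z\alpha}h^{-|\alpha|}(R_z)_\#(\phi_\alpha\mathcal L),$$
which has mass $T1=0$. Taylor's formula and (10) give, uniformly in $h$ and $\mathbf x$,
$$
\begin{gathered}
|(M_hT-T)\varphi|\le Ch\|T\|\|\varphi\|_{C^9},\qquad|(\mu_{\mathbf x}-\mu'_{\mathbf x})\varphi|\le Ch^9\|\varphi\|_{C^9},\\
|M_hT|\le Ch^{-8}\|T\|\,\mu'_{\mathbf x}.
\end{gathered}\tag{11}
$$

Let $P_h(\theta)=h^8P((\theta-z)/h)$ on $R_z(B)$. Its derivatives at $z$ are bounded uniformly in $h$. By (11), the bilinear form $K^{\mathbf x}(T',M_hT)$ on $\mathcal D(Z)$ converges to $H_{\mu^\circ,\mu^\circ}(T',T)$ as $h\to0$, uniformly in $\mathbf x$. By Assumption 3.2 it is uniformly invertible for small $h$.

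Hence, for any $A>0$, there is a unique $T\in\mathcal D(Z)$, continuous in $\mathbf x$, such that
$$\sigma_{\mathbf x}:=M_hT+Ah^{-8}(\mu_{\mathbf x}-\mu'_{\mathbf x})\quad\text{satisfies}\quad K^{\mathbf x}(T',\sigma_{\mathbf x})=T'P_h\ \text{ for all }T'\in\mathcal D(Z). \tag{12}$$
Moreover $\|T\|\le C(1+Ah)$ with $C$ independent of $A$. For $h\le1/A$ we thus have $|M_hT|\le C_1h^{-8}\mu'_{\mathbf x}$, with $C_1$ independent of $A$.

Fix $A=2C_1$. For $0<\eta\le h^8/A$,
$$\nu_{\mathbf x}:=\mu_{\mathbf x}-\eta\sigma_{\mathbf x}\ \ge\ (1-\eta Ah^{-8})\mu_{\mathbf x}+\eta C_1h^{-8}\mu'_{\mathbf x}\ \ge\ 0 .$$
So $\nu_{\mathbf x}$ is a probability measure, and its support contains every $R_z(B)$. In particular $\nu_{\mathbf x}\ne\mu_{\mathbf x}$.

*Step 3: Placing the atoms at the minima.* By (11), $K^{\mathbf x}\sigma_{\mathbf x}$ is bounded in $C^9$ uniformly in $h$ and $\mathbf x$. By (12), its derivatives of orders one to eight at each $z$ equal those of $P_h$. By Taylor's formula, the gradient and Hessian of $h^{-8}(K^{\mathbf x}\sigma_{\mathbf x})\circ R_z$ differ from those of $P$ by $O(h)$ on $B$. For fixed $h$, we also have $K_{\mu_{\mathbf x},\nu_{\mathbf x}}\to K^{\mathbf x}$ in $C^{9,9}$, uniformly in $\mathbf x$, as $\eta\to0$.

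Fix $h$ small. For all small $\eta$ and all $\mathbf x$, both $\mu_{\mathbf x}$ and $\nu_{\mathbf x}$ then lie in the given open set, and
$$P_{z,\mathbf x}:=h^{-8}\big(K_{\mu_{\mathbf x},\nu_{\mathbf x}}\sigma_{\mathbf x}\big)\circ R_z$$
has gradient and Hessian within $\lambda_1r_0$ of those of $P$ on $B$. By (9), the continuous map with components
$$x_{z,i}\mapsto x_{z,i}-\gamma_1\nabla P_{z,\mathbf x}(x_{z,i})$$
sends $\mathcal X$ into itself. Brouwer's theorem gives a fixed point. Denote the corresponding measures by $\bar\mu,\bar\nu,\sigma$, and let $F=K_{\bar\mu,\bar\nu}\sigma$.

At every atom $x$ of $\bar\mu$ we have $\nabla F(x)=0$ and $\nabla^2F(x)\succeq\lambda_1h^6I$. Since $F$ is bounded in $C^3$, there are $\lambda_0,R_0>0$, independent of $\eta$, such that
$$\langle u,\nabla F(x+u)\rangle\ge\lambda_0|u|^2\qquad\text{for }|u|\le R_0. \tag{13}$$
By (2), $G_{\bar\mu,\bar\nu}=\eta\nabla F$. This proves (3).

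*Step 4: Collective displacements.* Constants may now depend on $h$, but not on $\eta$. Let $\bar X\sim\bar\mu$, $|U|\le R\le R_0$, $\rho^2=\mathbb E|U|^2$, and $\mu=\operatorname{law}(\bar X+U)$. Define
$$T_U\varphi=\mathbb E\langle U,\nabla\varphi(\bar X)\rangle,\qquad\Lambda\varphi=\mathbb E\langle U,\nabla\varphi(\bar X+U)\rangle .$$
Then $T_U\in\mathcal D(\operatorname{supp}\bar\mu)$ and $\beta:=\|T_U\|\le C\rho$. Both $\Lambda\varphi$ and $(\mu-\bar\mu)\varphi$ differ from $T_U\varphi$ by at most $C\rho^2\|\varphi\|_{C^2}$. Also $W_2(\mu,\bar\mu)\le\rho$.

Assumption 3.2 and compactness of $\mathcal X$ give $K^{\mathbf x}(T_U,T_U)\ge2c\beta^2$. Hence $K_{\bar\mu,\bar\nu}(T_U,T_U)\ge c\beta^2$ for small $\eta$. By (2) and (13), the left side of (4) equals
$$
\begin{aligned}
&\Lambda K_{\mu,\bar\nu}(\mu-\bar\mu)+\eta\Lambda F+\eta\Lambda(K_{\mu,\bar\nu}-K_{\bar\mu,\bar\nu})\sigma\\
&\qquad\ge(c\beta^2-C\rho^3)+\eta\lambda_0\rho^2-C\eta\rho(\beta+\rho^2)\\
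&\qquad\ge(\eta\lambda_0-C\eta^2-CR)\rho^2 .
\end{aligned}\tag{14}
$$
Choosing first $\eta$ and then $R$ small gives (3) and (4) with $\lambda=\eta\lambda_0/2$. ∎

### A.4 Proof of Proposition 3.4

Couple $X_{k_0}$ optimally with $\bar X\sim\bar\mu$. Realize this pair and the $\zeta_k$ on a space $(\Omega',\mathbb P')$ that is independent of the data. We will choose $0<\delta\le r\le R$ at the end.

*Step 1: Filtering the noise.* Let
$$N_k=\xi(\mu_k,X_k,y_k)-G_{\mu_k,\nu}(X_k)+s_k\zeta_k,\qquad Z_{k+1}=(1-\tau_k)Z_k+\tau_kN_k,\quad Z_{k_0}=0 .$$
Let $\Delta_j$ be the largest norm of an initial partial sum of $(\tau_kN_k)_{k\in I_j}$. By summation by parts, block $I_j$ contributes at most $2\Delta_j$ to any $Z_k$. Each later complete block has total step at least $1/2$ and damps this contribution by a factor at most $e^{-1/2}$. Therefore $\sup_{k_0\le k\le k_1}|Z_k|\le6\sup_j\Delta_j$.

The variables $N_k-s_k\zeta_k$ are martingale differences with bounded moments. By the Burkholder and Hölder inequalities, their part of $\Delta_j$ has $2p$-th moment at most $C_p\sum_{k\in I_j}\tau_k^{p+1}$. The Gaussian part exceeds $a$ with probability at most $2d\exp(-a^2/(2dv_j))$.

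So $\mathbb P[\sup_k|Z_k|>\delta]$ is bounded by an expression of the form (5). By Fubini's theorem and Markov's inequality, after enlarging $C_p$, the same bound holds for the probability of the data event
$$\big\{\mathbb P'[\sup\nolimits_k|Z_k|>\delta]>\delta^2\big\}.$$
Fix data outside this event, and let
$$E=\{|X_{k_0}-\bar X|\le\delta,\ \sup\nolimits_k|Z_k|\le\delta\}\subset\Omega' .$$
Then $\mathbb P'(E^c)\le2\delta^2$.

*Step 2: An invariant region.* Put $U_k=\mathbf 1_E(X_k+Z_k-\bar X)$. We show by induction that
$$|U_k|\le R\qquad\text{and}\qquad\mathbb E'|U_k|^2\le r^2. \tag{15}$$
This holds at $k_0$. Assume it at $k$, and let $\tilde\mu_k=\operatorname{law}(\bar X+U_k)$. Then $W_2(\tilde\mu_k,\bar\mu)\le r$ and $W_2(\mu_k,\tilde\mu_k)\le C\delta$. Here and below, $C$ does not depend on $r$ or $\delta$.

The argument of the projection in (1) equals
$$X_k+Z_k-Z_{k+1}-\tau_k\big(G_{\mu_k,\nu}(X_k)+Z_k\big).$$
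On $E$ it lies within $R+C\delta\le2R$ of $\bar X$, so the projection is inactive. Since $G$ is Lipschitz,
$$U_{k+1}=U_k-\tau_k\mathbf 1_E\big(G_{\tilde\mu_k,\bar\nu}(\bar X+U_k)+e_k\big),\qquad|e_k|\le C\delta .$$
As $U_k=0$ off $E$ and $\tau_k\le\delta$, on all of $\Omega'$ we get
$$|U_{k+1}|^2\le|U_k|^2-2\tau_k\langle U_k,G_{\tilde\mu_k,\bar\nu}(\bar X+U_k)\rangle+C\tau_k\delta .$$

Apply (4) to the expectation of this inequality. Apply (3) pointwise, after replacing $\tilde\mu_k$ by $\bar\mu$ at a cost $C\tau_kr$. This yields
$$
\begin{aligned}
\mathbb E'|U_{k+1}|^2&\le(1-2\lambda\tau_k)\mathbb E'|U_k|^2+C\tau_k\delta,\\
|U_{k+1}|^2&\le(1-2\lambda\tau_k)|U_k|^2+C\tau_kr .
\end{aligned}
$$
Choose $r\le\varepsilon/2$ with $Cr\le2\lambda R^2$. Then choose $\delta$ so small that $2\lambda\delta\le1$ and $C\delta\le\min\{2\lambda r^2,R,\varepsilon/2\}$. Now (15) propagates, and $W_2(\mu_k,\bar\mu)\le r+C\delta\le\varepsilon$.

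With exact gradients and $s_k=0$ we have $Z_k=0$, so there is no exceptional event. ∎

### A.5 Proof of Theorem 3.5

Let $\mathcal U\subset\mathcal P$ be nonempty and open. We find a nonempty open subset of $\mathcal U$ in which no law is learned. Take $\bar\mu,\bar\nu\in\mathcal U$ from Proposition 3.3. Set $\varepsilon=W_2(\bar\mu,\bar\nu)/3$, take $\delta$ from Proposition 3.4, and define
$$\mathcal B=\{\mu\in\mathcal U:W_2(\mu,\bar\mu)<\delta^2\},\qquad\mathcal V=\{\nu\in\mathcal U:W_2(\nu,\bar\nu)<\delta\}.$$
If no law in $\mathcal B$ is learned, we are done. Otherwise some $\nu_1\in\mathcal B$ is learned, and $\mathbb P_{\nu_1}[\mu_{k_0}\in\mathcal B]>0$ for all large $k_0$.

Let $a(k_0)=\sup_{k\ge k_0}\tau_ks_k^2\log(2+t_k)$, which tends to zero. For large $k_0$ we have $v_j\le2a(k_0)/\log(2+j)$, and so
$$\sum_je^{-c/v_j}\le\sum_j(2+j)^{-c/(2a(k_0))}\longrightarrow0\qquad(k_0\to\infty). \tag{16}$$
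Fix $k_0$ so large that, in addition, $\sup_{k\ge k_0}\tau_k\le\delta$ and the right side of (5), with $k_1=\infty$ and $p$ from Assumption 3.4, is at most $1/2$.

Since $\xi$ is continuous, $\mu_{k_0}$ is a continuous function of $(y_0,\dots,y_{k_0-1})$. This function does not depend on $\nu$. Thus $\{\mu_{k_0}\in\mathcal B\}$ is a fixed open set $O$ of data records. The law of the record is narrowly continuous in $\nu$, so the set $\mathcal G=\{\nu:\mathbb P_\nu(O)>0\}$ is open. It is also dense, because
$$\mathbb P_{(1-t)\nu+t\nu_1}(O)\ge t^{mk_0}\,\mathbb P_{\nu_1}(O)>0\qquad\text{for all }\nu\text{ and }t\in(0,1].$$

Hence $\mathcal V\cap\mathcal G$ is nonempty and open. For $\nu$ in this set, condition on the record and apply Proposition 3.4:
$$\mathbb P_\nu\big[W_2(\mu_k,\nu)\ge\varepsilon\ \text{for all }k\ge k_0\big]\ge\tfrac12\mathbb P_\nu(O)>0 .$$
So $\nu$ is not learned. ∎

### A.6 Proof of Corollary 3.6

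For each trap $\bar\mu$ of a law $\bar\nu$, take $\varepsilon$ and $\delta$ as in A.5. Let $\mathcal O_j$ be the union of the open balls of radius $\delta$ around $\bar\nu$, over all such pairs with $W_2(\bar\mu,\bar\nu)<1/j$. By Proposition 3.3, $\mathcal O_j$ is open and dense. By Baire's theorem, $\bigcap_j\mathcal O_j$ is a dense $G_\delta$.

For $\nu$ in this intersection and any $j$, let $\mathcal B$ be the open ball of radius $\delta^2$ around a corresponding $\bar\mu$. It lies within $2/j$ of $\nu$. Item 1) is the last statement of Proposition 3.4. For item 2), take $p=q$. Since $v_j\le2\tau s^2$, the right side of (5) is at most $C\tau+C\tau^{-q}e^{-c/(2\tau s^2)}$, which tends to zero. ∎

### A.7 Proof of Corollary 4.1

For a nonzero functional $T\in\mathcal D(Z)$, or a nonzero signed measure $T$ on $\Theta$, the function $\widehat T(\omega)=T(e^{i\langle\omega,W\cdot\rangle})$ is analytic and not identically zero.

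*Likelihood.* Let $\varrho_\mu=\int\phi_\theta\,d\mu$. By Gibbs' inequality, $\nu$ minimizes $J_\nu$. We have
$$\xi=-\frac{\nabla_\theta\phi_\theta}{\varrho_\mu},\qquad V_{\mu,\nu}(\theta)=-\int\frac{\phi_\theta\varrho_\nu}{\varrho_\mu}\,dy,\qquad H_{\mu,\nu}(\theta,x)=\int\frac{\phi_\theta\phi_x}{\varrho_\mu}\,dy .$$
Compactness of $\Theta$ gives, for $|\alpha|\le9$,
$$|\partial_\theta^\alpha\phi_\theta|\le C\phi_0e^{C|y|},\qquad\varrho_\mu\ge c\phi_0e^{-C|y|},\qquad|\varrho_\mu-\varrho_{\mu'}|\le C\phi_0e^{C|y|}W_2(\mu,\mu').$$
These bounds imply Assumptions 3.1 and 3.3. Next, $H_{\mu,\mu}(T,T)=\int(T\phi_\cdot)^2/\varrho_\mu\,dy$. The Fourier transform of $T\phi_\cdot$ is $\widehat T$ times a Gaussian, so this integral is positive.

*Energy score.* Here $V_{\mu,\nu}=\psi*(\nu-\mu)$ and $H(\theta,x)=-\psi(\theta-x)$, which is smooth. The estimate $\xi$ is unbiased, and it is bounded together with its derivatives in $\theta$. From $|u|=c_d\int(1-\cos\langle\omega,u\rangle)|\omega|^{-d-1}d\omega$ we get, whenever $T\neq0$ and $T1=0$,
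$$H(T,T)=c_d\int|\widehat T(\omega)|^2e^{-\omega^\top\Sigma\omega}|\omega|^{-d-1}\,d\omega>0 .$$
This gives Assumption 3.2. It also shows that $J_\nu(\mu)-J_\nu(\nu)=\frac12H(\mu-\nu,\mu-\nu)$ is positive for $\mu\ne\nu$.

*MMD.* Here $H=K=\kappa$, and Assumptions 3.1 and 3.3 are immediate. Assumption 3.2 was used twice, both times in A.3. In Step 4 it served to absorb the third term of (14). That term now vanishes, so $\kappa(T_U,T_U)\ge0$ suffices, and this follows by approximating derivatives with finite differences. In Step 2 it was needed only at $\mu^\circ$. It remains to show that the points of $Z$ can be moved arbitrarily little so that $\kappa$ becomes positive definite on $\mathcal D(Z)$.

Let $\mathcal H$ consist of the functions $\kappa\sigma+c$, where $\sigma$ is a signed measure of mass zero and $c\in\mathbb R$. No nonzero signed measure annihilates $\mathcal H$. If $\kappa(T,T)=0$, then $T$ annihilates $\mathcal H$ by the Cauchy–Schwarz inequality. So it suffices to choose $Z$ such that the 8-jets on $Z$ (the derivatives up to order eight) of functions in $\mathcal H$ can be prescribed arbitrarily.

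We choose the points one at a time. Let $\mathcal H'\subset\mathcal H$ be the subspace, of finite codimension, of functions with zero jets at the earlier points. We need a point in a given open set at which $\mathcal H'$ realizes all jets. Suppose there is none. Near a point where the space of realized jets has maximal dimension, these spaces form a smooth proper subbundle. Hence, on a small ball, a differential operator $L$ with smooth coefficients, nowhere all zero, annihilates $\mathcal H'$.

The measures $(L^*\varphi)\,d\theta$, for test functions $\varphi$ on that ball, annihilate $\mathcal H'$. They form an infinite-dimensional space, since every smaller ball supports a nonzero one. As $\mathcal H'$ has finite codimension, a nonzero one annihilates $\mathcal H$. This is a contradiction. ∎

### A.8 Proof of Theorem 4.2

Let $\Theta=[a,b]$, and let $F_\mu$ denote the distribution function of $\mu$. The mean velocity is
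$$v_\mu:=-G_{\mu,\nu}=\psi''*(F_\mu-F_\nu),$$
where $\psi''$ is a positive multiple of a centered Gaussian density. Call $\mu$ *stationary* if $v_\mu\le0$ holds $\mu$-a.e. on $[a,b)$ and $v_\mu\ge0$ holds $\mu$-a.e. on $(a,b]$.

*Step 1: Every stationary $\mu\ne\nu$ has an atom $x\in(a,b)$ with $v_\mu'(x)>0$.*

The function $v=v_\mu$ is analytic and not identically zero. So the mass of $\mu$ in $(a,b)$ sits on finitely many atoms $x_1<\dots<x_n$, with $n\ge0$, all of which are zeros of $v$.

The function $D=F_\mu-F_\nu$ is nonincreasing on each of the $n+1$ open intervals into which these atoms divide $(a,b)$. It is nonpositive on the first interval unless $a$ is an atom of $\mu$. It is nonnegative on the last unless $b$ is an atom of $\mu$. The alternating word of successive signs of $D$ is therefore a subsequence of the nonempty word
$$\mathcal S=[+]\,(-+)^n\,[-],$$
where the first bracket is present if $a$ is an atom, and the last if $b$ is an atom.

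Up to a positive factor, $v(x)=\int e^{cxt}D(t)e^{-ct^2/2}\,dt$ for some $c>0$. By Laguerre's rule of signs, the number of real zeros of such a transform, counted with multiplicity, is at most the number of sign changes of $D$ (Karlin, 1968). To see this, multiply by $e^{-cxt_0}$ at a sign change $t_0$ and differentiate. This removes one sign change, and Rolle's theorem completes an induction. Moreover, the sign of $v$ near $-\infty$ is the first sign of $D$.

Form the alternating word of $v$: start with its sign near $-\infty$, and record $r$ sign changes at each zero of multiplicity $r$. By the preceding paragraph, this word is a prefix of the word of $D$. Hence it is a subsequence of $\mathcal S$.

Suppose $v'(x_i)\le0$ for all $i$. Each $x_i$ is then a simple downward crossing or a multiple zero, so it contributes a change $+-$. These pairs of letters are disjoint. If $a$ is an atom, $v(a)\le0$ supplies a letter $-$ before them. If $b$ is an atom, $v(b)\ge0$ supplies a letter $+$ after all these letters. So the word of $v$ contains $[-](+-)^n[+]$ as a subsequence. This word has the length of $\mathcal S$ and differs from it, which is impossible.

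*Step 2: Descent.* Let $\mathcal E=J_\nu-J_\nu(\nu)$. By A.7, it is continuous, nonnegative, and zero only at $\nu$. For random variables $Y,Y'$ with values in $\Theta$, Taylor's formula gives
$$\mathcal E(\operatorname{law}Y')\le\mathcal E(\operatorname{law}Y)-\mathbb E[v_{\operatorname{law}Y}(Y)(Y'-Y)]+C\,\mathbb E|Y'-Y|^2. \tag{17}$$
To handle the projection, define on $\mathbb R$
$$\omega_k(x)=\min\{1,\operatorname{dist}(x,\mathbb R\setminus\Theta)/\sqrt{\tau_k}\},\qquad\chi_k(x)=a+\int_a^x\omega_k .$$
Then $\chi_k\circ\operatorname{proj}_\Theta=\chi_k$ and $|\chi_k(x)-x|\le\sqrt{\tau_k}$ on $\Theta$. The derivative $\chi_k'$ is $\tau_k^{-1/2}$-Lipschitz. Since $\omega_k$ increases with $k$, we also have $\sum_k\|\chi_{k+1}-\chi_k\|_\infty\le b-a$.

Let $\eta_k=-\tau_k(\xi(\mu_k,X_k,y_k)+s\zeta_k)$. Its conditional mean given the past is $\tau_kv_{\mu_k}(X_k)$, and
$$\chi_k(X_{k+1})-\chi_k(X_k)=\omega_k(X_k)\eta_k+O(\eta_k^2/\sqrt{\tau_k}).$$
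Apply (17), conditionally on the data, to $Y=\chi_k(X_k)$ and $Y'=\chi_k(X_{k+1})$, noting that $|Y'-Y|\le|\eta_k|$. With $e_k=\mathcal E((\chi_k)_\#\mu_k)$, we obtain
$$\mathbb E[e_{k+1}\mid y_0,\dots,y_{k-1}]\le e_k-\tau_k\!\int\omega_kv_{\mu_k}^2\,d\mu_k+C\tau_k^{3/2}+C\|\chi_{k+1}-\chi_k\|_\infty .$$
The error terms are summable because $\gamma>2/3$. By the supermartingale convergence theorem, $e_k$ converges almost surely, and hence so does $\mathcal E(\mu_k)$. Taking expectations also gives
$$\sum_k\tau_kg_k<\infty,\qquad g_k:=\mathbb E\big[\omega_0(X_k)v_{\mu_k}(X_k)^2\big].$$
It remains to show that $\mu_k\to\nu$ in probability along a subsequence.

*Step 3: Long windows with little motion.* For large $n$, the range $[n,2n)$ contains at least $cn^{1-\gamma}/\log^2n$ disjoint windows of $\lceil(\log n)^2/\tau_n\rceil$ consecutive indices. One of them, denoted $\mathcal I_n$ with first index $k_n$, satisfies
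$$\sum_{k\in\mathcal I_n}\tau_kg_k\le Cn^{\gamma-1}\log^2n,\qquad L_n:=\sum_{k\in\mathcal I_n}\tau_k\asymp\log^2n .$$
On this window, $\tau_n/2\le\tau_k\le\tau_n$. Expand $\chi_0(X_{k+1})-\chi_0(X_k)$ as above. The Cauchy–Schwarz inequality for the drift and Doob's inequality for the martingale part give
$$\mathbb E\max_{k\in\mathcal I_n}|\chi_0(X_k)-\chi_0(X_{k_n})|\le\Big(L_n\sum_{\mathcal I_n}\tau_kg_k\Big)^{1/2}+C(\tau_nL_n)^{1/2}+C\tau_nL_n\longrightarrow0 .$$
Since $\chi_0$ is continuous and strictly increasing on $\Theta$, $\max_{\mathcal I_n}|X_k-X_{k_n}|\to0$ in probability, and hence in $L^2$. Consequently $\max_{\mathcal I_n}W_2(\mu_k,\mu_{k_n})\to0$ in probability.

Let $X_k'$ be a second particle driven by the same data, with independent initial position and noise $\zeta_k'$. Put $S_k=(\mu_k,X_k,X_k')$. Along a subsequence, $S_{k_n}$ converges in law to some $\bar S=(\bar\mu,\bar X,\bar X')$. Given $\bar\mu$, the points $\bar X,\bar X'$ are independent with law $\bar\mu$, because this property holds for every $S_k$ and passes to the limit.

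We use the following criterion. Let $\mathcal O\subset\mathcal P\times\Theta^2$ be open. Suppose there are functions $\Psi_n$ of oscillation $O(\log n)$ such that, for large $n$ and $k\in\mathcal I_n$,
$$\mathbb E[\Psi_n(S_{k+1})-\Psi_n(S_k)\mid\text{past}]\ge c\tau_k\quad\text{on }\{S_k\in\mathcal O\}. \tag{18}$$
By optional stopping, the probability that $S_k\in\mathcal O$ throughout $\mathcal I_n$ is at most $C\log n/L_n\to0$. The motion of $S_k$ on $\mathcal I_n$ tends to zero in probability, so the portmanteau theorem gives $\mathbb P[\bar S\in\mathcal O]=0$.

*Step 4: The limit is stationary.* For $r,\lambda>0$, take $\mathcal O=\{x<b-r,\ v_\mu(x)>\lambda\}$ and $\Psi_n=x$. On $\mathcal O$ we have $X_{k+1}\ge X_k+\eta_k-\eta_k^2/r$, so (18) holds. The symmetric argument applies to $\{x>a+r,\ v_\mu(x)<-\lambda\}$. Letting $r,\lambda\to0$ along a sequence shows that $\bar\mu$ is almost surely stationary.

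*Step 5: The limit has no repelling atom.* For $r,\lambda>0$, take
$$\mathcal O=\Big\{x,x'\in(a+r,b-r),\ \int_0^1v_\mu'\big(x'+t(x-x')\big)\,dt>\lambda\Big\}.$$
Let $\Psi_n=f_n(x-x')$, where $f_n(\Delta)=\log(\Delta^2+\varepsilon_n^2)$ and $\varepsilon_n^2=3s^2\tau_n/\lambda$. Its oscillation is $O(\log n)$, and
$$|f_n'|\le1/\varepsilon_n,\qquad|\Delta^2f_n''(\Delta)|\le2,\qquad|f_n'''|\le C/\varepsilon_n^3 .$$

On $\mathcal O$, the projections change the conditional expectation of $\Psi_n$ by at most $C\tau_k^2/(r\varepsilon_n)\le C\tau_k^{3/2}$. Before projection, $\Delta=X_k-X_k'$ has increment $\tau_k(\alpha_k\Delta+s\zeta_k'-s\zeta_k)$. Here $\alpha_k$ is minus the average of $\partial_\theta\xi$ between the two particles. It is bounded, independent of $(\zeta_k,\zeta_k')$, and has conditional mean larger than $\lambda$.

Set $u=\Delta^2/(\Delta^2+\varepsilon_n^2)$ and $\beta=s^2\tau_k/\varepsilon_n^2\in[\lambda/6,\lambda/3]$. By Taylor's formula, the left side of (18) is at least
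$$\tau_k\big[2\lambda u+2\beta(1-u)(1-2u)\big]-C\tau_k^{3/2}.$$
The bracket is at least $2\beta+2u(\lambda-3\beta)\ge\lambda/3$, so (18) holds.

Thus the event $\{\bar X=\bar X'\in(a,b),\ v_{\bar\mu}'(\bar X)>0\}$ has probability zero. By conditional independence, $\bar\mu$ almost surely has no interior atom at which $v_{\bar\mu}'>0$. Steps 1 and 4 now force $\bar\mu=\nu$. The almost sure limit of $\mathcal E(\mu_k)$ is therefore zero, and compactness of $\mathcal P$ gives $\mu_k\to\nu$ almost surely. ∎

### A.9 Proof of Corollary 5.1

Take $\bar\mu,\bar\nu$ from Proposition 3.3. The support of $\bar\nu$ contains a neighborhood of every atom of $\bar\mu$, and $t^\star$ is continuous and strictly decreasing in $\lambda_1$. So there is a time $t$ with
$$\bar\mu(t^\star\le t)=0,\qquad2\alpha_0:=\bar\nu(t^\star<t)>0 .$$
Fix $\alpha\in(0,\alpha_0)$. By the portmanteau theorem, there is $\varepsilon>0$ such that $\mu(t^\star\le t)<\alpha$ whenever $W_2(\mu,\bar\mu)\le\varepsilon$, and $\nu(t^\star<t)>\alpha_0$ whenever $W_2(\nu,\bar\nu)\le\varepsilon$.

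Take the open sets of $\nu$ and $\mu_0$ given by Proposition 3.4 with $k_0=0$ and $k_1=\infty$. Outside the event in (5), we have $T_k\ge t$ for all $k$, and hence $\nu(t^\star<T_k)>\alpha_0$. As $\tau_0\to0$, both $\sum_k\tau_k^{p+1}$ (for $p\ge1/\gamma$) and $\sup_k\tau_ks^2\log(2+t_k)$ tend to zero. As in (16), so does the right side of (5). ∎
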